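# Predicting the reproducibility of score test screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

A list of screened variables is reproducible if a second study would retain most of the same variables. We ask how accurately this overlap can be predicted from the first study alone. For Gaussian score statistics with arbitrary means, we show that uniformly consistent prediction is possible exactly when $j/\sigma\to\infty$, where $j$ is the length of the list and $\sigma$ bounds the eigenvalues of the correlation matrix. The number $p\ge 2j$ of covariates can be arbitrarily large. The minimax error is $(j/\sigma)^{-\kappa+o(1)}$, and we determine $\kappa$ for every growth rate of $p$. It equals $1/4$ when a fixed fraction of the covariates is retained. In ultrahigh dimensions it falls to a constant, approximately $0.113$, given by the root of an equation in complete elliptic integrals. A single linear programming fit attains these rates and yields a screening threshold with guaranteed reproducibility.

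**Keywords:** Deconvolution; High-dimensional data; Minimax rate; Reproducibility; Variable screening

## 1 Introduction

Marginal screening ranks covariates by their association with an outcome and keeps the top $j$. Zhao and Li (2014) ranked by score statistics and chose $j$ so that a new sample of the same size would probably recover a given proportion of the list. They approximated the new sample by the bootstrap and left its validity open. Their proposal raises a more basic question. How much does one dataset reveal about the reproducibility of its own top $j$ variables, by any method?

Three lines of work are relevant. Ein-Dor et al. (2006) and Zuk et al. (2007) calculated the overlap of ranked gene lists, using independent Gaussian noise and a fitted parametric distribution of effects. Resampling avoids the parametric model, but the standard bootstrap can be inconsistent for ranks (Hall and Miller, 2009). Closest to our work, Faridani (2026) and Vu and Faridani (2026) used deconvolution to estimate power and replication probabilities from a collection of z-scores. Such smooth functionals can be estimated at polynomial rates (Butucea and Comte, 2009).

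However, these deconvolution results concern a fixed critical value. In screening the cutoff depends on the data, the statistics are correlated, and the retained fraction $j/p$ can be exponentially small. An error that is polynomially small in $p$ is then useless, because it must be divided by $j/p$.

We give three results. In Section 2 we construct a predictor whose error bound does not involve $p$. In Section 3 we use it to choose a threshold that provably meets the criterion of Zhao and Li (2014). In Section 4 we find the exact minimax exponent, which to our knowledge is new whenever $p/j$ grows at least polynomially in $j$. Section 5 discusses limitations, and the proofs are in Appendices A and B.

## 2 Predicting the overlap

### 2.1 Method

Let $\mathbf Z=(Z_1,\ldots,Z_p)^T$ be the marginal score statistics, scaled to unit variance, and let $\mathbf Z'$ be the statistics from a new study. We work in their large-sample model.

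**Assumption 1** *The vectors $\mathbf Z$ and $\mathbf Z'$ are independent $\mathcal N(\boldsymbol\theta,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is a correlation matrix with largest eigenvalue at most $\sigma$.*

Both $\boldsymbol\theta$ and $\boldsymbol\Sigma$ are unknown, and $\boldsymbol\theta$ is unrestricted. Let $\hat{\mathcal M}^{(j)}$ and $\mathcal M^{(j)}$ index the $j$ largest $|Z_k|$ and $|Z_k'|$, with ties broken by index. We want to predict
$$o_j=j^{-1}|\hat{\mathcal M}^{(j)}\cap\mathcal M^{(j)}|$$
from $\mathbf Z$.

Write $\Phi$ and $\phi$ for the standard normal distribution and density functions, and put $\pi_t(\theta)=\Phi(\theta-t)+\Phi(-\theta-t)$. For a measure $G$ on $\mathbb R$ with mass $p$, define
$$S_G(t)=\int\pi_t\,dG,\qquad R_j(G)=\frac1j\int\pi_{t_j}^2\,dG,\quad\text{where } S_G(t_j)=j.$$
Fix $\nu\in[1,\sigma]$. The choice $\nu=1$ requires no knowledge of $\sigma$. Let
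$$\psi(s)=(\nu+s)^{1/2}\log^2(e+s/\nu),\qquad g(s)=\int_0^s\frac{dw}{\psi(w)}.$$
Our procedure has three steps.

1. Calculate the counts $\hat S(t)=|\{k:|Z_k|>t\}|$.
2. Find a measure $\hat G$ of mass $p$ that minimizes $\sup_{t\ge0}|g\{S_G(t)\}-g\{\hat S(t)\}|$ to within 1.
3. Predict $o_j$ by $\hat R_j=R_j(\hat G)$, for every $j$.

An upper bound on the distance in step 2 is a set of linear constraints on $G$, so on a fine grid the fit reduces to linear programming. Fitting mixtures in this way goes back to Deely and Kruse (1968); see also Ignatiadis and Wager (2022). The transformation $g$ makes the fit accurate in the extreme tail.

The accuracy involves the complete elliptic integrals
$$\mathcal K(m)=\int_0^{\pi/2}(1-m\sin^2w)^{-1/2}dw,\qquad \mathcal E(m)=\int_0^{\pi/2}(1-m\sin^2w)^{1/2}dw,$$
with principal branches. We show in Appendix A that
$$2\{\mathcal K(1-m)-\mathcal E(1-m)\}+i\,\mathcal E(m)=0\tag{1}$$
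has exactly one root $m_*$ in the upper half-plane. Define
$$\kappa_*=\frac{\arg m_*}{2\pi}.$$
Numerical integration gives $m_*\approx1.149+0.989i$ and $\kappa_*\approx0.113$. The proofs do not use these numerical values.

**Theorem 1** *There is a universal constant $C$ such that, under Assumption 1,*
$$\mathrm E\max_{1\le j\le p}\frac{|\hat R_j-o_j|}{(\sigma/j)^{\kappa_*}\log^2(e+j/\nu)}\le C.$$

### 2.2 Example

The bootstrap has no such guarantee. Let $\boldsymbol\theta=\mathbf 0$, $\boldsymbol\Sigma=\mathbf I$ and $j/p\to f\in(0,1)$, so that $o_j\to f$. A bootstrap draw in this model is $\mathcal N(\mathbf Z,\mathbf I)$. By the law of large numbers, its overlap with the observed list tends to
$$f^{-1}\mathrm P(|\xi_1|>t,\ |\xi_2|>t),$$
where $2\Phi(-t)=f$ and $\xi_1,\xi_2$ are standard normal with correlation $2^{-1/2}$. This limit exceeds $f$, and numerically it reaches $0.7$ at $f\approx0.63$.

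With 10,000 pure noise covariates, the bootstrap therefore reports 70% reproducibility for about 6,300 variables, whose true overlap is 63%. Zhao and Li (2014, Table 3) used this dimension and target, and five of their six median list sizes lie between 6,344 and 6,393. This suggests that those sizes were determined mainly by noise.

## 3 A threshold with guaranteed reproducibility

The criterion of Zhao and Li (2014) asks for a list of length at least $s$ with $\mathrm P(o_j\ge\rho\mid\mathbf Z)\ge r$. Given a margin $0<\gamma\le1-\rho$, we retain
$$\hat\jmath=\min\{j\ge s:\hat R_j\ge\rho+\gamma\}$$
covariates. This is well defined because $\hat R_p=1$.

**Corollary 1** *Under Assumption 1, with probability at least $1-C(\sigma/s)^{\kappa_*}\log^2(e+s/\nu)/\{\gamma(1-r)\}$,*
$$\mathrm P\big(o_{\hat\jmath}\ge\rho,\text{ and }o_j<\rho+2\gamma\text{ for all }s\le j<\hat\jmath\ \big|\ \mathbf Z\big)\ge r.$$

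Thus the selected list is reproducible, and no shorter admissible list exceeds the target by $2\gamma$. The guarantee accounts for the search over $j$ and holds for every $p$.

## 4 Optimal accuracy

The constant $\kappa_*$ cannot be improved by any method. Define the minimax risk
$$\mathcal R(p,j,\sigma)=\inf_{\hat o}\ \sup_{\boldsymbol\theta,\boldsymbol\Sigma}\ \mathrm E|\hat o(\mathbf Z)-o_j|,$$
where the supremum is over the parameters allowed by Assumption 1.

Its exponent is described by an obstacle problem in the complex plane. Throughout, $z=x+iy$. For $0\le a<\infty$, let $A=(2a)^{1/2}$ and
$$\ell(x)=a-\tfrac12\{A+\min(x,0)\}_+^2,\qquad q(x)=\tfrac12\{\ell(x)-1\}.$$
On a logarithmic scale, $\ell$ bounds the expected number of statistics that exceed a shifted cutoff, and $q$ bounds the noise in that number. Let $\mathcal U_a$ be the class of functions $u$ such that
$$u+y^2/2\text{ is subharmonic on }\mathbb C,\qquad u(z)\le\ell(x)\text{ on }\mathbb C,\qquad u(x)\le q(x)\text{ on }\mathbb R.$$
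Let $u_a$ be the pointwise supremum of this class, and set
$$h_a=u_a+x^2-y^2/2,\qquad \kappa(a)=-\inf_\Gamma\max_{z\in\Gamma}h_a(z),\qquad\kappa(\infty)=\kappa_*.$$
Here $\Gamma$ ranges over polygonal paths from $y=-\infty$ to $y=+\infty$ that begin and end with vertical rays.

**Theorem 2** *Along any sequence with $j\le p/2$, $\mathcal R(p,j,\sigma)\to0$ if and only if $j/\sigma\to\infty$. If $j/\sigma\to\infty$ and $\log(p/j)/\log(j/\sigma)\to a\in[0,\infty]$, then*
$$\mathcal R(p,j,\sigma)=(j/\sigma)^{-\kappa(a)+o(1)}.$$
*The predictor $\hat R_j$ attains this rate with $\nu=\sigma$. It also does so with $\nu=1$ if $\log\log j=o\{\log(j/\sigma)\}$.*

**Theorem 3** *The function $\kappa$ is continuous and nonincreasing on $[0,\infty]$. Moreover $\kappa(0)=1/4$, and $0<\kappa_*\le\kappa(a)<1/4$ for all $a>0$.*

The value $1/4$ is what ordinary deconvolution suggests for a fixed cutoff. It is lost as soon as $p/j$ grows like a power of $j/\sigma$, because the many covariates below the cutoff conceal those near it. The loss is nevertheless bounded, however fast $p$ grows.

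The lower bound holds with $\boldsymbol\Sigma$ known. For Gaussian observations with known covariance the sample mean is sufficient, so resampling the raw data cannot beat it. When $a=\infty$ the bound also persists under sparsity. For every $\epsilon>0$, the risk is eventually at least $(j/\sigma)^{-\kappa_*-\epsilon}$ over vectors $\boldsymbol\theta$ with at most $j^{C(\epsilon)}$ nonzero entries.

## 5 Discussion

The reproducibility of a screened list can be learned from one study in any dimension, provided that the list is long relative to $\sigma$. Learning is slow, however. At the minimax rate, halving the error requires a list 16 times longer when $j/p$ is fixed, and about 460 times longer in ultrahigh dimensions.

Our results are for the Gaussian model, and we have not quantified the normal approximation for particular estimating equations. We have also not optimized the constants or studied finite-sample performance. For $0<a<\infty$ the exponent is characterized exactly, but we have no closed form.

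## A Properties of the exponent

### A.1 Regularity

**Lemma 1** *The function $u_a$ belongs to $\mathcal U_a$, satisfies $-1/2\le q\le u_a\le a$, and is uniformly Hölder continuous of order $1/2$.*

*Proof.* Since $\ell''\ge-1$ as a distribution, $q(x)$ belongs to $\mathcal U_a$. This gives the bounds.

For $u\in\mathcal U_a$ and real $x_0$, the maximum principle on the upper unit half-disc at $x_0$ gives
$$u+y^2/2\le q(x_0)+C\,\mathrm{Re}\{-i(z-x_0)\}^{1/2}.$$
The lower half-disc is similar. The two upper constraints on $u$ are therefore equivalent to the single constraint $u\le\min\{\ell(x),q(x)+C|y|^{1/2}\}$, whose right side is Hölder continuous. Hence $u(\cdot+w)-C'|w|^{1/2}\in\mathcal U_a$ for every $w\in\mathbb C$. Taking suprema shows that $u_a$ is Hölder continuous. Finally, a continuous supremum of subharmonic functions is subharmonic. □

### A.2 The ultrahigh-dimensional limit

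When $a=\infty$, only the constraints on $x\ge0$ remain. We solve this problem by the hodograph method used for seepage through a dam (Polubarinova-Kochina, 1962).

**Lemma 2** *Equation (1) has a unique root in the upper half-plane. There is a subharmonic function $v$ on $\{x>0\}$ with the following properties.*

*(a) $v\le y^2/2$, and $v=-1/2$ on the positive real axis.*

*(b) If $w$ is subharmonic on $\mathbb C$, with $w(z)\le y^2/2$ and $w(x)\le-1/2$ for $x\ge0$, then $w\le v$ on $\{x>0\}$.*

*(c) For some $x_*>0$ and $0<y_*<1$, the function $h_\infty=v+x^2-y^2$ satisfies*
$$h_\infty(x_*+iy)\le-\kappa_*-\tfrac12(|y|-y_*)^2,\qquad h_\infty(x+iy_*)\ge-\kappa_*+\tfrac12(x-x_*)^2.$$

*Proof.* For $\mathrm{Im}\,m>0$, define
$$X=\frac2\pi\{\mathcal K(1-m)-\mathcal E(1-m)\},\qquad Y=\frac2\pi\mathcal E(m),\qquad z(m)=\frac1\pi\int_0^1\Big(\frac{1-\tau}{\tau}\Big)^{1/2}\frac{d\tau}{(\tau-m)^{1/2}}.$$
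These extend continuously to real $m\ne0$. For $0<m<1$, split the integral at $\tau=m$, and substitute $\tau=m\sin^2w$ below and $1-\tau=(1-m)\sin^2w$ above. This gives $z=X+iY$, which then holds throughout the half-plane by analytic continuation.

The boundary values are as follows.

- As $m$ runs from $-\infty$ to $0$, $z$ increases from $0$ to $\infty$, and $Y$ is real.
- As $m$ runs from $0$ to $1$, $X$ decreases from $\infty$ to $0$ and $Y$ decreases from $1$ to $2/\pi$. Call the curve traced by $z$ the free boundary.
- As $m$ runs from $1$ to $\infty$, $z$ descends the imaginary axis from $2i/\pi$ to $0$, and $X$ is real.

The map $z(m)$ takes values in the first quadrant. By the argument principle applied to $1/(1+z)$, it is conformal onto the region $\Omega$ enclosed by these three arcs.

The standard derivative formulas are
$$X'=-\frac{\mathcal E(1-m)}{\pi m},\qquad Y'=\frac{\mathcal E(m)-\mathcal K(m)}{\pi m}.$$
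With Legendre's relation they give $XY'-YX'=1/(\pi m)$. It follows that
$$V=-\frac{izY}{2}+\frac{i}{2\pi}\log m$$
satisfies $dV/dz=-iY$. On $\Omega$ put $v=\mathrm{Re}\,V$. Then
$$v_x=\mathrm{Im}\,Y<0,\qquad v_y=\mathrm{Re}\,Y>0,\qquad v=\frac{xv_x+yv_y}{2}-\frac{\arg m}{2\pi}.\tag{2}$$

By (2), $v=-1/2$ on the real axis. On the other two arcs $v_y=y$ and $v=y^2/2$, and on the free boundary also $v_x=0$. The signs in (2) now give $-1/2\le v\le y^2/2$ in $\Omega$.

Extend $v$ by $y^2/2$ to the rest of the quadrant, and then evenly in $y$. The extension is $C^1$ across the free boundary and has a convex corner across the real axis, so it is subharmonic. This proves (a). For (b), $w-v$ is subharmonic and bounded above in $\Omega$, with nonpositive boundary values except possibly at $0$ and $\infty$. The extended maximum principle applies to $\Omega$ and to its reflection.

For (c), note that $1+v_{xx}=\mathrm{Re}(X'/z')$ in $\Omega$. The same splitting of the integral shows that
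$$-2mz'=\frac1\pi\int_0^1\Big(\frac{\tau}{1-\tau}\Big)^{1/2}\frac{d\tau}{(\tau-m)^{1/2}}.$$
Both this number and $-2mX'=(2/\pi)\mathcal E(1-m)$ lie in the open first quadrant, so their ratio has positive real part. Thus $v_{xx}>-1$ and $v_{yy}<1$ in $\Omega$. Consequently
$$(h_\infty)_{xx}\ge1,\qquad (h_\infty)_{yy}\le-1$$
throughout the quadrant, in the piecewise sense. It remains to find a critical point and its value.

In $\Omega$ we have $(h_\infty)_x-i(h_\infty)_y=2z-iY=2X+iY$. Cut $\Omega$ off at a large $x$, remove a small disc at $0$, and follow $\nabla h_\infty$ counterclockwise around the boundary.

- On the real axis it lies in the first quadrant.
- On the cut its first coordinate is positive.
- On the free boundary and the imaginary axis its second coordinate is $-y<0$.
- On the small arc $zY\to1/\pi$, so its direction turns clockwise from approximately $(-1,0)$ to approximately $(0,1)$.

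The gradient makes one clockwise turn. Hence $2X+iY$ has exactly one zero, which proves the claim about (1). At this zero $V+z^2=(i/2\pi)\log m_*$, so $h_\infty=-\kappa_*$. □

### A.3 Proof of Theorem 3

Since $0\le\partial\ell/\partial a\le1$, we have $u_a\le u_{a'}\le u_a+a'-a$ for $a<a'$. So $\kappa$ is nonincreasing and Lipschitz on $[0,\infty)$.

The three-lines theorem gives $u_0=-(1-|y|)_+^2/2$. Thus $h_0=x^2-(|y|-1/2)^2-1/4$ for $|y|\le1$. The lines $x=0$ and $y=1/2$ show that $\kappa(0)=1/4$.

Let $a>0$, and suppose that $u_a=u_0$ at a point of the strip $0<y<1$. There $u_a<\ell$, so Poisson modification and maximality show that $u_a+y^2/2$ is harmonic nearby. The nonnegative harmonic function $u_a-u_0$ then vanishes nearby. By connectedness it vanishes on the strip, contradicting $u_a(x)=q(x)>-1/2$ for $x<0$. Hence $h_a$ has minimum greater than $-1/4$ on the line $y=1/2$. Every $\Gamma$ crosses this line, so $\kappa(a)<1/4$.

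Lemma 2(b) and the path $x=x_*$ give $\kappa(a)\ge\kappa_*$. For the limit, fix $0<\delta<1$ and take $a$ so large that $q(-\delta/2)\ge1/2$. Define $u=q$ for $x\le-\delta/2$, and
$$u(z)=\max\{q(x),\ v(z+\delta)-y^2/2\}\qquad\text{for }x>-\delta/2.$$
The maximum equals $q$ near $x=-\delta/2$, so $u\in\mathcal U_a$. On the line $y=y_*$, we obtain $h_a\ge0$ for $x\le-\delta/2$. For $x>-\delta/2$, Lemma 2(c) gives
$$h_a(z)\ge h_\infty(z+\delta)-2\delta x-\delta^2\ge-\kappa_*-C\delta.$$
Therefore $\kappa(a)\to\kappa_*$ as $a\to\infty$. □

## B Proofs of the statistical results

We follow the modulus of continuity approach of Donoho and Liu (1991). Polyanskiy and Wu (2021) evaluated such moduli by complex analysis in species estimation problems. Throughout, $N=j/\sigma$ and $L=\log N$.

### B.1 Two lemmas

**Lemma 3** *Let $\hat T(t)$ be the number of $k$ with $|Z_k|>t$, or the number with $\min(|Z_k|,|Z'_k|)>t$, and let $T=\mathrm E\hat T$. Then*
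$$\mathrm E\sup_{t\ge0}\frac{|\hat T(t)-T(t)|^2}{\psi\{T(t)\}^2}\le C\sigma.$$

*Proof.* We use the known inequality
$$\mathrm{var}\sum_kf_k(Z_k,Z_k')\le\sigma\sum_k\mathrm{var}\,f_k(Z_k,Z_k');$$
compare Guo and Zhang (2022). To verify it, expand each $f_k$ in products of normalized Hermite polynomials. Different products are uncorrelated. A product of total degree $d\ge1$ has covariance matrix $(\Sigma_{kl}^d)$, whose eigenvalues are at most $\sigma$ by Schur's product theorem.

Each increment of $\hat T$ therefore has variance at most $\sigma$ times its mean. Now use the Rademacher–Menshov argument on the grid where $T=0,\nu,2\nu,\ldots,p$. Each of the first $2^d$ partial sums consists of at most $d+1$ dyadic blocks. Their largest squared deviation thus has expectation at most $(d+1)^22^d\nu\sigma$. Divide by $\psi(2^d\nu)^2\asymp2^d\nu(d+1)^4$ and sum over $d$. By monotonicity, interpolation between grid points adds at most $\nu\le\sigma^{1/2}\psi(0)$ to the deviation. □

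Integrating $\phi$ along a horizontal line gives
$$|\Phi(x+iy)|\le e^{y^2/2}\Phi(x).\tag{3}$$

**Lemma 4** *For real $\alpha,\beta$ and $c>0$,*
$$k_{\alpha,\beta}(\theta):=\int_{-\infty}^\theta\phi(s-\alpha)\Phi(s-\beta)\,ds=\frac1{2\pi i}\int_{\mathrm{Re}\,z=c}\Phi(\theta-\alpha-z)\,e^{z^2+(\alpha-\beta)z}\,\frac{dz}z.$$

*Proof.* Laplace inversion gives $\Phi(s)=(2\pi i)^{-1}\int e^{sz+z^2/2}dz/z$ along this line. Insert this for $\Phi(s-\beta)$, complete the square, and apply Fubini's theorem. □

For an entire function $D$, write
$$I(D)=\frac1{\pi i}\int_{\mathrm{Re}\,z=1}D(z)e^{z^2}\frac{dz}z.$$

### B.2 Proof of Theorem 1 and Corollary 1

For $w\ge1$ we have
$$\psi(ws)\le w^{1/2}(1+\log w)^2\psi(s).\tag{4}$$
Together with the monotonicity of $\psi$, this implies $|g(s_1)-g(s_2)|\asymp|s_1-s_2|/\psi(s_1\vee s_2)$.

Let $G=\sum_k\delta_{\theta_k}$. Let $\lambda$ be $\sigma^{1/2}$ plus the three suprema of $|\hat T-T|/\psi(T)$ for $\mathbf Z$, for $\mathbf Z'$ and for their minimum. Then $\mathrm E\lambda\le C\sigma^{1/2}$ by Lemma 3. The definition of $\hat G$ and the triangle inequality give
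$$|S_{\hat G}-S_G|\le C\lambda\psi(S_{\hat G}\vee S_G)\quad\text{on }[0,\infty).$$

Fix $j$, and put $t=t_j(G)$ and $M=\lambda\sigma^{-1/2}\log^2(e+j/\nu)\ge1$. We will show that $|\hat R_j-o_j|\le CMN^{-\kappa_*}$. We may assume that $N\ge e$ and that $MN^{-1/2}$ is below a small universal constant, since otherwise the claim is trivial. Then $\lambda\psi(j)\le CMjN^{-1/2}$, and (4) yields
$$S_{\hat G}\le2(S_G\vee j),\qquad|S_{\hat G}-S_G|\le C\lambda\psi(S_G\vee j).\tag{5}$$
These bounds extend to all of $\mathbb R$, because $S(-x)=2p-S(x)$ for both measures.

The top $j$ list and the set $\{k:|Z_k|>t\}$ are nested, so they differ in $|\hat S(t)-j|$ elements. The same holds for $\mathbf Z'$. Hence
$$j|o_j-R_j(G)|\le\lambda\psi(j).$$

Define the entire function $D(z)=S_{\hat G}(t+z)-S_G(t+z)$. Since $\pi_t$ is monotone in $t$, replacing $t_j(\hat G)$ by $t$ changes $j\hat R_j$ by at most $2|D(0)|$. Differentiation verifies the identities
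$$\Phi(\theta-t)^2=2k_{t,t}(\theta),\qquad \Phi(\theta-t)\Phi(-\theta-t)=k_{-t,t}(\infty)-k_{-t,t}(\theta)-k_{-t,t}(-\theta).$$
Lemma 4 therefore gives
$$\int\pi_t^2\,d(\hat G-G)=I(D)-\frac{e^{-t^2}}{\pi i}\int_{\mathrm{Re}\,z=1}D(z-t)e^{z^2}\frac{dz}{z+t}.\tag{6}$$

Consider the last term. By (3) and (5), $|D(z)|\le4pe^{y^2/2}$ on $\mathbb C$ and $|D|\le4p\eta$ on $\mathbb R$, where
$$\eta=C\lambda\psi(p)/p\le CMN^{-1/2}<1.$$
Write $\eta=e^{-b^2/2}$. The three-lines theorem gives $|D(z)|\le4p\eta e^{b|y|}$ for $|y|\le b$. The last term of (6) is thus at most $Cpe^{-t^2}\eta^{1/2}$ in modulus. Also $j\ge2p\Phi(-t)\ge cpe^{-t^2}$. Combining these bounds,
$$|\hat R_j-o_j|\le j^{-1}|I(D)|+CMN^{-1/4}.\tag{7}$$

For $x\ge0$, (3) and (5) give $|D(z)|\le3je^{y^2/2}$ and $|D(x)|\le CMjN^{-1/2}$. Lemma 2(b) then shows that
$$L^{-1}\log|D(L^{1/2}z)/(CMj)|\le v(z).$$
Rescale the integral $I(D)$ and move its contour to $x=x_*$. By Lemma 2(c),
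$$|I(D)|\le CMj\int N^{h_\infty(x_*+iy)}dy\le CMjN^{-\kappa_*}.$$
Since $\kappa_*\le1/4$ and $\lambda$ does not depend on $j$, Theorem 1 follows.

For $j\ge s$, the denominator in Theorem 1 is at most a constant times its value at $s$. Apply Markov's inequality first to $\max_{j\ge s}|\hat R_j-o_j|$, and then to the conditional probability that this maximum exceeds $\gamma$. This proves Corollary 1. □

### B.3 Proof of Theorem 2: consistency and the upper bound

Theorem 1 with $\nu=\sigma$ gives consistency when $N\to\infty$. For the converse, let $b=\min(\lfloor\sigma\rfloor,j)$. Give $j-b$ independent coordinates mean $2t$. Give two independent blocks, each consisting of $b$ identical coordinates, mean $t$, and give the rest mean zero. As $t\to\infty$, the conditional law of $o_j$ given $\mathbf Z$ becomes uniform on $\{1,1-b/j\}$. Thus $\mathcal R\ge b/(2j)$.

Theorem 1 also gives the upper bound when $a=\infty$, so let $a<\infty$. We keep the notation and reductions of Section B.2. For $x<0$, the map $w\mapsto\Phi\{\Phi^{-1}(w)-x\}$ is concave. Apply Jensen's inequality to the sum of $G$ and its reflection to get
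$$S_G(t+x)\le2p\,\Phi(-t_0-x),\qquad\text{where }2p\,\Phi(-t_0)=j.$$
Since $t_0/L^{1/2}\to A$, we have $S_G(t+L^{1/2}x)\le jN^{\ell(x)+o(1)}$ uniformly on $\mathbb R$. By (3), (4) and (5), there is a deterministic $\epsilon_N\to0$ such that
$$L^{-1}\log|D(L^{1/2}z)/(Mj)|-y^2/2-\epsilon_N\in\mathcal U_a.$$
Hence $|D(L^{1/2}z)e^{Lz^2}|\le MjN^{h_a(z)+\epsilon_N}$.

Fix $\epsilon>0$, and deform the rescaled contour to a fixed path $\Gamma$ that avoids $0$ and has $\max_\Gamma h_a\le-\kappa(a)+\epsilon$. Crossing the pole contributes $O(|D(0)|)=O(MjN^{-1/2})$. So $|I(D)|\le MjN^{-\kappa(a)+\epsilon+o(1)}$. For either choice of $\nu$ in the theorem, $\mathrm EM=N^{o(1)}$. The result follows from (7) and $\kappa(a)\le1/4$. □

### B.4 Proof of Theorem 2: the lower bound

By Theorem 3 it suffices to prove the lower bound with exponent $\kappa=\kappa(a)$ whenever $a$ is finite and $p/j\ge N^{a-o(1)}$. Rounding down, we may assume that $\sigma$ is an integer. Write $u=u_a$ and $h=h_a$, and fix $0<\epsilon<1/40$. Constants may depend on $a$ and $\epsilon$.

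We use the following theorem, a standard tool for constructing entire functions of prescribed growth (Hörmander, 1990, Theorem 4.4.2). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial w=f$ has a solution with
$$\int|w|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}.$$

*Step 1: a cutoff function.* By Lemma 1, moving vertically outward from $|y|=B$ raises $h$ by at most $\sup_{s\ge0}(Cs^{1/2}-Bs)$. Choose $B$ so that this is less than $\epsilon/4$. By the definition of $\kappa$, no component of
$$O=\{|y|\le B,\ h<-\kappa-\epsilon/2\}$$
joins the two edges of the strip.

Take the union of $\{y\ge B\}$ with the components of $O$ that meet the upper edge. Its boundary lies in the strip and outside $O$. Mollify its indicator at a small fixed scale to obtain a function $\chi$. Then $\chi=1$ for $y>B+1$ and $\chi=0$ for $y<-B-1$. Its gradient is bounded and supported in
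$$\mathcal T=\{|y|\le B+1,\ h\ge-\kappa-\epsilon\}.$$

*Step 2: an entire function.* Put $\tilde h=h-\delta u-\delta|z|^2/4$, which is subharmonic because $\nabla^2u\ge-1$. Choose $0<\delta\le\epsilon/(1+a)$ so small that $\tilde h\ge-\kappa-2\epsilon$ on $\mathcal T$.

Apply Hörmander's theorem with $f=\bar\partial\chi$ and $\varphi=2L\tilde h$. Since $\tilde h$ grows quadratically on $\mathcal T$, the right side of its estimate is at most $CN^{2\kappa+4\epsilon}$. The function $F=\chi-w$ is entire.

On the disc of radius $L^{-2}(1+|z|)^{-1}$ about $z$, the function $L\tilde h$ varies by $O(1)$. Either $\chi$ is constant on this disc, or the disc meets $\mathcal T$ and $N^{\tilde h(z)+\kappa+2\epsilon}\ge c$. In both cases, Cauchy's estimates in $L^2$ applied to $F-\chi(z)$ give
$$|F(z)-\chi(z)|+|F'(z)|+|F''(z)|\le C\{L(1+|z|)\}^CN^{\tilde h(z)+\kappa+2\epsilon}.$$
In particular, $\int F'dz=1$ along every vertical line.

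Now define $D$ by
$$D(L^{1/2}z)=\pi iN^{1-\kappa-5\epsilon}\,ze^{-Lz^2}F'(z).$$
Then $D(0)=0$ and $I(D)=N^{1-\kappa-5\epsilon}$. For large $N$,
$$|D(L^{1/2}z)|+|D'(L^{1/2}z)|\le N^{1-2\epsilon+u(z)+y^2/2-\delta|z|^2/8}.\tag{8}$$

*Step 3: a perturbation of the means.* Define
$$\Delta(\vartheta)=i(2\pi)^{-1/2}\int D'(\zeta)e^{(\zeta-\vartheta)^2/2}d\zeta$$
along any vertical line. By (8), the choice of line does not matter. For $\vartheta=L^{1/2}\xi$, use $\mathrm{Re}\,\zeta=0$ if $-A\le\xi\le0$, and $\mathrm{Re}\,\zeta=\vartheta$ otherwise. Since $u\le\ell$, this gives
$$|\Delta(\vartheta)|\le H(\vartheta):=N^{1-\epsilon}\exp\{\min(\vartheta_-^2/2,\ aL)-\delta\vartheta^2/8\},$$
where $\vartheta_-=\max(-\vartheta,0)$.

Laplace inversion of $D'(\zeta)e^{\zeta^2/2}$ shows that $\Delta*\phi=-D'$. Since $D$ vanishes at both ends of the real axis, $D(\zeta)=\int\Phi(\vartheta-\zeta)\Delta(\vartheta)d\vartheta$. With Lemma 4 this gives
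$$\int\Delta=0,\qquad\int\Phi\Delta=0,\qquad\int\Phi^2\Delta=N^{1-\kappa-5\epsilon}.\tag{9}$$
The same identities hold for $\mathrm{Re}\,\Delta$.

The envelope satisfies $\int H\le CN^{1+a-\epsilon}$ and $\int\Phi H\le CN^{1-\epsilon}$. It also satisfies
$$(H*\phi)(L^{1/2}x)\ge N^{1-2\epsilon+\ell(x)-\delta x^2/8}.$$
To see this, integrate over a unit interval directed toward the origin. Start it at $-L^{1/2}A$ if $-A\le x\le0$, and at $L^{1/2}x$ otherwise. Since $u\le(\ell-1)/2$ on the real axis, (8) now yields
$$\int_{\mathbb R}\frac{|\Delta*\phi|^2}{H*\phi}\le CN^{-2\epsilon}.\tag{10}$$

*Step 4: two indistinguishable priors.* Let $p'=\lfloor p/\sigma\rfloor\ge2N-1$. We have $\int H=o(p')$ and $\int\Phi H=o(N)$. We can therefore add one atom to $H\,d\vartheta$ to obtain a measure $G_0$ with mass $p'$ and $\int\Phi\,dG_0=N$. By (9), the nonnegative measure $G_1=G_0+\mathrm{Re}\,\Delta\,d\vartheta$ has the same two properties.

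Let $\mathbf Z$ consist of $p'$ independent blocks of $\sigma$ identical coordinates, with any remaining coordinates independent standard normal. This satisfies Assumption 1. Under prior $l\in\{0,1\}$, give each block the mean $t+\vartheta$, with the $\vartheta$ drawn independently from $G_l/p'$. Take $t$ so large that, with probability tending to one, all block statistics in both studies are positive and outrank the remaining coordinates.

In each study, the number of blocks above $t$ is binomial with mean $N$. The number above $t$ in both studies is binomial with mean $\int\Phi^2dG_l\le N$. The nesting argument of Section B.2 gives
$$o_j=N^{-1}\int\Phi^2dG_l+O_{\mathrm P}(N^{-1/2}).$$
By (9), the two centers differ by $N^{-\kappa-5\epsilon}$, which is much larger than $N^{-1/2}$. By (10), the chi-squared divergence between the two laws of $\mathbf Z$ is at most $\exp(CN^{-2\epsilon})-1\to0$.

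Under one of the priors, every predictor therefore errs by at least $N^{-\kappa-5\epsilon}/3$ with probability at least $1/2-o(1)$. Since $\epsilon$ is arbitrary, Theorem 2 follows. □

Finally we verify the claim about sparsity in Section 4. Suppose that $\log(p/j)/L\to\infty$, and use the construction with a large finite $a$. Place the atom at block mean zero, and choose $t$ so that the expected number of blocks with $|Z_k|>t$ under prior 0 is $N$.

Then $t/L^{1/2}\to\infty$, so $\int\Phi(-\vartheta-2t)H(\vartheta)d\vartheta\to0$. Thus (9) holds up to $o(1)$ with $\pi_t(t+\vartheta)$ in place of $\Phi(\vartheta)$, and Step 4 applies to the two-sided counts. With probability tending to one, at most $\sigma N^{1+a}\le j^{1+a}$ means are nonzero. Conditioning both priors on this event changes the error probabilities by $o(1)$.
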